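# Lower Bounds on Sample Spaces for Double Greedy and Random Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchbinder and Feldman derandomized two algorithms for non-negative submodular maximization, Double Greedy and Random Greedy, using distributions of polynomial support that are adapted to the objective function. They remarked that small sample spaces, which are fixed in advance, seem to fail. We prove that, in the following senses, they do.

For unconstrained maximization on $n$ elements, every set of $2^{o(n/\log^2 n)}$ seeds admits one function on which Double Greedy misses the ratio $1/2$ by an absolute constant for every seed that passes a simple equidistribution test. Hence no pairwise independent sample space of this size with nearly uniform marginals preserves the expected ratio. With high probability, even the best of this many independently drawn seeds fails on some function. In contrast, $O(n)$ random bits suffice for any fixed ratio below $1/2$.

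For a cardinality constraint $k$, with candidates listed by index or by marginal value and $n\ge k^3$, we need no assumption on the seeds. The best run of Random Greedy guarantees a constant ratio only if there are $k^{\Omega(k)}$ seeds, out of $k^k$ possible ones.

## 1 Introduction

A classical way to remove randomness from an algorithm is to restrict its seed to a small sample space. One shows that the analysis survives, often because it needs only limited independence [12], and then tries every seed. Even when no explicit space is known, a union bound over the inputs usually shows that a short list of random seeds serves all of them [2].

Submodular maximization is a natural test for this method. A function $f\colon 2^{\mathcal N}\to\mathbb R$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. It is accessed through a value oracle, and there are far too many such functions for a union bound. For non-negative $f$, the randomized Double Greedy algorithm [5] has the optimal ratio $1/2$ for unconstrained maximization [8]. Random Greedy [6] has ratio $1/e$ under the constraint $|S|\le k$.

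Buchbinder and Feldman [3] obtained both ratios deterministically. They keep an explicit distribution over at most $2n+1$ or $k^2+1$ states, respectively, and update it by solving linear programs whose coefficients come from $f$. They also observed, without proof, that small sample spaces seem not to work. We ask whether their distributions really have to depend on $f$, or whether the original algorithms could simply be run on a fixed list of seeds.

### 1.1 Our results

A seed for Double Greedy is a vector $\omega\in[0,1)^n$. The $i$-th element is accepted if $\omega_i$ is smaller than its acceptance probability.

Split the coordinates into consecutive *blocks* of length $\ell$, ignoring any remainder. A block is *good* for $\omega$ if, for every $p\in[0,1]$, the fraction of its coordinates with $\omega_i<p$ is within $\delta$ of $p$. The seed is *$(\ell,\delta)$-balanced* if all but a $\delta/\log n$ fraction of the blocks are good.

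**Theorem 1.1.** *There are absolute constants $\delta,\varepsilon,c>0$ such that the following holds for all large $n$ and all integers $\log n\le\ell\le\sqrt n$. For every set $\Omega$ of at most $2^{cn/(\ell\log n)}$ seeds, there is a non-negative submodular function $f\not\equiv0$ on which Double Greedy returns a set of value at most $(1/2-\varepsilon)\max_S f(S)$ for **every** $(\ell,\delta)$-balanced seed in $\Omega$.*

This covers both of the approaches described above.

**Corollary 1.2.** *There is a constant $c'>0$ such that the following hold for all large $n$, with $N=2^{c'n/\log^2 n}$.*

1. *Consider a distribution on at most $N$ seeds whose coordinates are pairwise independent and satisfy $|\Pr[\omega_i<p]-p|\le\delta/4$ for all $i$ and $p\in[0,1]$. On some non-negative submodular function, the expected ratio of Double Greedy is at most $1/2-\varepsilon/2$.*
2. *Draw at most $N$ seeds independently and uniformly. With probability $1-o(1)$, there is a non-negative submodular function on which all of them give ratio at most $1/2-\varepsilon$.*

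The exponent is optimal up to the factor $\log^2 n$. Indeed, rounding the probabilities to multiples of $1/Q$ costs only $O(1/Q)$ in the analysis of [5], so $O(n)$ random bits give any fixed ratio below $1/2$.

The theorem has two limitations. Our constant $\varepsilon$ is very small. Also, we make no claim about unbalanced seeds, such as $(1/2,\dots,1/2)$.

A seed for Random Greedy is a vector in $\{1,\dots,k\}^k$ that says which of the $k$ best candidates to take in each iteration. Here our bound applies to all seeds.

**Theorem 1.3.** *Suppose Random Greedy lists its candidates by index or by decreasing marginal value. For all large $k$, all $n\ge k^3$ and every non-empty $\Omega\subseteq\{1,\dots,k\}^k$, there is a non-negative submodular function on $n$ elements on which **every** seed in $\Omega$ gives ratio*
$$O\Big(k^{-1/3}+\frac{\log|\Omega|}{k\log k}\Big).$$

Thus a constant ratio needs $\Omega(k\log k)$ random bits, which is as many as the algorithm uses, up to a constant factor.

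In both proofs the function learns about the seed from the algorithm's early decisions, and then predicts later ones. A submodular function can encode an arbitrary predictor, but our encoding changes the marginal values only slightly. This is enough to reorder the candidates of Random Greedy. Double Greedy is harder to mislead, because such changes barely move its probabilities.

Our main construction is therefore an *amplifier*, through which one decision of negligible weight changes a later marginal value by a constant. The amplifier is itself part of the objective, so Double Greedy could recover on it what it loses elsewhere. We prevent this by making the ratio on the amplifier almost exactly $1/2$ when it is not triggered, and by triggering it rarely.

### 1.2 Previous Results

The closest work concerns a simpler algorithm, which returns a uniformly random set and has ratio $1/4$ [8]. Chekuri, Ueltzen and Vondrák [7] constructed, for every fixed $t\ge2$, a particular $t$-wise independent distribution for which this ratio drops to $O(1/\sqrt{\log n})$. Adamczyk, Ueltzen and Vondrák [1] then showed that a suitable family of polynomial size achieves any fixed ratio below $1/4$. They also showed that polynomially many independent random sets can all have value below roughly half of the uniform expectation. These results do not address algorithms whose probabilities depend on $f$.

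Huang and Borodin [10] proved limits for deterministic algorithms that resemble Double Greedy. Pena and Borodin [14] studied such limits for Max-Sat and matching when several partial solutions may be kept. Further deterministic algorithms that adapt to $f$ have followed [3], including an optimal one for monotone functions under a matroid constraint [4]. We know of no earlier superpolynomial lower bound on the sample space needed for the guarantee of either Double Greedy or Random Greedy.

We use two known ideas. One is prediction by halving a set of consistent hypotheses [11]. The other is that arbitrary data can be stored in one layer of a submodular function (see, e.g., [9]).

## 2 Additional Notation

The ground set is $\mathcal N=\{u_1,\dots,u_n\}$, and logarithms are to base $2$. We write $S+u$ and $S-u$ for adding and removing an element, and $f(u\mid S)=f(S+u)-f(S)$. In a formula for a set function, the name of an element also denotes the indicator that it belongs to $S$.

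We use two standard facts.

- The minimum of a non-negative linear function and a non-negative constant is monotone and submodular.
- If $g$ is monotone, submodular and independent of the element $z$, then $(1-z)g$ is submodular. In particular, $x(1-y)$ and $|x-y|$ are submodular.

## 3 Unconstrained Submodular Maximization

This section proves Theorem 1.1. The algorithm under study is the following.

> **Algorithm 1: Double Greedy$(f,\omega)$**
>
> 1. Let $X=\varnothing$ and $Y=\mathcal N$.
> 2. For $i=1,\dots,n$:
>    - Let $a=f(X+u_i)-f(X)$ and $b=f(Y-u_i)-f(Y)$.
>    - Let $p=a_+/(a_++b_+)$, where $t_+=\max\{t,0\}$. Let $p=1$ if the denominator vanishes.
>    - If $\omega_i<p$, *accept* $u_i$ by adding it to $X$. Otherwise *reject* it by removing it from $Y$.
> 3. Return $X$.

We call $p$ the *threshold* of $u_i$. Put
$$\gamma=\frac1{100},\qquad \lambda=1+\gamma,\qquad T=\lceil\log_\lambda(4n^2)\rceil,\qquad s_t=\lambda^{t-T}\quad(0\le t\le T).$$
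Then $s_0\le 1/(4n^2)$, $s_T=1$ and $\sum_t s_t\le 2/\gamma$.

Let $z=u_n$. Until the last iteration, $z\notin X$ and $z\in Y$. Group the blocks before $z$ into
$$m=\Big\lfloor\frac{n-1}{(2T+5)\ell}\Big\rfloor=\Theta\Big(\frac{n}{\ell\log n}\Big)$$
*segments* of $2T+5$ consecutive blocks. Each segment is laid out as follows.

- Its first block starts with two *guard* elements, followed by a *trigger* $e$.
- The next $2T$ blocks are $V_1,H_1,\dots,V_T,H_T$, in this order.
- The last four blocks contain, respectively, elements $x,x',y,y'$. Here $x'$ and $y'$ are the first elements of their blocks, while $x$ and $y$ will be chosen at random.

Some segments will be *active* and will contain an amplifier. The others will serve only to read the seed.

### 3.1 The Amplifier

Let $q=(1-\gamma)/(2-\gamma)$. Since $(1-\gamma)\lambda<1$, we can fix $\alpha$ with
$$2(1-\gamma)q<\alpha<2q/\lambda.$$
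For $K\ge3$, define
$$\kappa=2K+\gamma-2,\qquad p_0=1-\frac{K}{2K+\gamma},\qquad p_1=1-\frac{K}{2K+\gamma+\alpha}.$$
As $K\to\infty$, we have $p_1\to1/2$ and $\kappa(p_1-p_0)\to\alpha/2$. Fix $K$ so large that $\lambda\alpha p_1<q$ and $\kappa(p_1-p_0)>(1-\gamma)q$, and set
$$C=400(K+1),\qquad M=1000C,\qquad W=1000M^2.$$
The constant $\delta$ is chosen after all of these, and constants hidden in $O(\delta)$ do not depend on it.

For small $\delta$ and large $n$, there are multiples $h^*$ and $v^*$ of $1/\ell$ such that
$$q-2\delta\le h^*\le q-\delta,\qquad p_0+\delta+\frac{(1-\gamma)q}{\kappa}\le v^*\le p_1-\delta,\qquad \lambda\alpha v^*\le h^*.\tag{1}$$
Note also that $0.49\le h^*\le\lambda\alpha$, $v^*\ge1/2$ and $\alpha<1$.

Fix a segment. For a set $S$, let $v_t=|S\cap V_t|/\ell$ and $h_t=|S\cap H_t|/\ell$. Extend this notation by $h_0=e$ and $v_{T+1}=x$. Define a reward $r$ and a cost $w$ by
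$$r=\sum_{t=1}^T s_t\Big(\min\{\kappa v_t+(1-\gamma)h_t,\ \kappa v^*\}+2v_t\Big)+\sum_{t=0}^T s_t\min\{h_t+\lambda\alpha v_{t+1},\ h^*\},$$
$$w=\sum_{t=1}^T s_t(Kv_t+h_t).$$
Let $\bar w=(K+1)\sum_{t=1}^Ts_t$ be the maximum cost. An active segment contributes to the objective the function
$$F=\Phi+M|x-y|+W|y-z|,\qquad\text{where}\qquad \Phi=(1-z)r+z\bar w-w.$$
The elements $x,y$ and those of the blocks $V_t,H_t$ will appear in no other term. Let $U=\bar w+M+W$.

**Observation 3.1.**

1. *$F$ is submodular, and $0\le\Phi\le C$.*
2. *$F(\{x,z\})=U$.*
3. *If an element of $V_t$ or $H_t$ has cost $\beta$ and marginal reward $\rho$ with respect to the current set $X$, then its threshold is $1-\beta/\rho$ when $\rho>\beta$, and $0$ otherwise.*

*Proof.* Submodularity follows from Section 2. Both $r$ and $\bar w$ are at most $C$, so $\Phi\le C$. Clearly $\Phi\ge0$ when $z=1$.

For $z=0$ we compare, for each $t\ge1$, the coefficients of $s_t$ in $r$ and $w$. If the first minimum equals its first argument, the coefficient in $r$ is at least
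$$\kappa v_t+(1-\gamma+h^*)h_t\ge Kv_t+h_t.$$
Otherwise it is at least $\kappa/2+2v_t$. This is at least $Kv_t+1$, as one checks at $v_t=0$ and $v_t=1$. Hence $r\ge w$.

Item 2 is immediate. Item 3 holds because $z\notin X$ and $z\in Y$ give $a=\rho-\beta$ and $b=\beta>0$. ∎

The trigger affects $F$ by at most $s_0$. Nevertheless, it determines the behavior of the algorithm throughout the segment.

**Lemma 3.2.** *Suppose all blocks of an active segment are good for $\omega$, and let $\tau=h^*/(4M+2h^*)$.*

1. *If the trigger is accepted, then the output has $|v_t-p_0|\le\delta$ and $h_t=h^*$ for all $1\le t\le T$, and the threshold of $x$ is $1/2$.*
2. *If the trigger is rejected, then the output has $v_t=v^*$ and $h_t=0$ for all $1\le t\le T$, and the threshold of $x$ is $1/2+\tau$.*

*Proof.* We use induction on $t$, measuring rewards and costs in $V_t$ and $H_t$ in units of $s_t/\ell$. In these units an element of $V_t$ costs $K$, and an element of $H_t$ costs $1$.

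*Case 1.* Here $h_{t-1}\ge h^*$, so the minimum linking $h_{t-1}$ to $v_t$ is already saturated. While $v_t<v^*$, an element of $V_t$ has reward $\kappa+2=2K+\gamma$, and hence threshold $p_0$. The block is good and $p_0+\delta<v^*$, so it ends with $|v_t-p_0|\le\delta$.

By (1), $\kappa v_t+(1-\gamma)h^*\le\kappa v^*$. Thus, while $h_t<h^*$, an element of $H_t$ has reward $(1-\gamma)+1$ and threshold $q$. At least a fraction $q-\delta\ge h^*$ of its coordinates lie below $q$, so $h_t$ reaches $h^*$. After that the reward is at most $1-\gamma$, and the remaining elements are rejected.

*Case 2.* Here $h_{t-1}=0$. Since $\lambda\alpha v^*\le h^*$ and $\lambda s_{t-1}=s_t$, an element of $V_t$ has reward $2K+\gamma+\alpha$ while $v_t<v^*$. Its threshold is then $p_1$. As $p_1-\delta\ge v^*$, the value $v_t$ reaches $v^*$. After that the reward is at most $2+\alpha<K$, and the remaining elements are rejected.

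The minimum linking $v_t$ to $h_t$ is now saturated. Every element of $H_t$ therefore has reward at most $1$ and is rejected.

Finally, $x$ has $b=M$. It has $a=M$ if $h_T=h^*$, and $a=M+h^*$ if $h_T=0$. This gives the stated thresholds. ∎

Call a segment *critical* for $\omega$ if
$$1/2\le\omega_x<1/2+\tau\qquad\text{and}\qquad\omega_y<1/4,$$
where $\omega_x$ and $\omega_y$ are the coordinates used for $x$ and $y$. In a critical segment with good blocks, rejecting the trigger makes the algorithm accept both $x$ and $y$, and so lose the term $M|x-y|$. The *intended outcome* of an active segment is the sequence of decisions made on it when the trigger is rejected exactly if the segment is critical.

**Lemma 3.3.** *Fix a seed for which all blocks of a segment are good. Choose $x$ and $y$ independently and uniformly from their blocks. For each fixed value of the indicator $z$, the intended outcome satisfies*
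$$\mathbb E[F]\le U/2-0.015,$$
*provided that $\delta$ is small enough and $n$ is large enough.*

*Proof.* Suppose first that the trigger is accepted. By Lemma 3.2, the coefficient of $s_t$ in $\Phi$, for $t\ge1$, is within $O(\delta)$ of
$$(K+\gamma)p_0+(1-\gamma)q\quad\text{if }z=0,\qquad\qquad K(1-p_0)+(1-q)\quad\text{if }z=1.$$
The terms linear in $\gamma$ cancel, and both expressions equal
$$\frac{K+1}{2}+\frac{\gamma^2}{4}\Big(\frac1{2K+\gamma}+\frac1{2-\gamma}\Big)\le\frac{K+1}2+\frac{\gamma^2}2.$$
Summing over $t$ gives $\Phi\le\bar w/2+\gamma+s_0+O(\delta)$. If the trigger is rejected, we use only $\Phi\le C$.

Next consider $x$ and $y$. The element $y$ has $a=W+M(1-2x)$ and $b=W-M(1-2x)$, so its threshold is
$$\frac12+\frac{M}{2W}(1-2x).$$
Let $\hat x=\mathbf 1[\omega_x<1/2]$. In a non-critical segment $x=\hat x$. In a critical one, $\hat x=0$ and $x=1$, and $y$ is accepted under either of its possible thresholds. So in all cases
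$$y=\mathbf 1\Big[\omega_y<\frac12+\frac{M}{2W}(1-2\hat x)\Big],\qquad |x-y|=|\hat x-y|-\mathbf 1[\text{critical}].$$

If $\omega_x$ and $\omega_y$ were independent and uniform, we would have
$$\Pr[\text{critical}]=\frac\tau4,\qquad \mathbb E|y-z|=\frac12,\qquad \mathbb E|x-y|=\frac12+\frac M{2W}-\frac\tau4.$$
These random variables are constant on each cell of a $3\times4$ grid of rectangles. Since both blocks are good, the probability of each cell is within $4\delta$ of its area. Therefore
$$\mathbb E[F]-\frac U2\le\gamma+\frac{C\tau}4+\frac{M^2}{2W}-\frac{M\tau}4+s_0+O(\delta).$$
The first three terms add up to at most $0.012$, while $M\tau\ge0.12$. The lemma follows. ∎

### 3.2 Predicting the Seed

A trigger comes before the coordinates that determine whether its segment is critical, so these coordinates must be predicted.

Independently for each segment, choose $x$ and $y$ as in Lemma 3.3, and choose a uniform *type* in $\{0,1,2\}$. A seed defines three bits for the segment:
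$$\mathbf 1[\omega_x<1/2],\qquad\mathbf 1[\omega_x<1/2+\tau],\qquad\mathbf 1[\omega_y<1/4].$$
The segment is critical exactly when these bits are $(0,1,1)$. Segments of type $0$ are active and read nothing. Type $1$ *reads* the first and third bits, and type $2$ reads the second and third.

For $\omega\in\Omega$, let $\Omega_j$ be the set of seeds in $\Omega$ that agree with $\omega$ on all bits read before segment $j$. Predict each bit of segment $j$ by a majority vote in $\Omega_j$, with ties going to $0$. The prediction depends on $\omega$ only through the bits already read. Call the segment a *mistake* if any of its three predictions is wrong.

**Lemma 3.4.** *For each $\omega\in\Omega$, the probability of at least $\delta m$ mistakes is at most $|\Omega|(5/6)^{\delta m}$.*

*Proof.* Reveal the segments in order, and within a segment reveal $x$ and $y$ before the type. Whether the segment is a mistake is then known before its type. If it is, a mispredicted bit is read with probability at least $1/3$, and in that case $|\Omega_{j+1}|\le|\Omega_j|/2$. So a mistake multiplies the expected size by at most $5/6$.

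It follows that $|\Omega_j|\cdot(6/5)^{\text{mistakes before }j}$ is a supermartingale with initial value $|\Omega|$. Since $\omega\in\Omega_j$ for every $j$, Markov's inequality gives the bound. ∎

We now implement the predictor by a function of negligible value.

**Lemma 3.5.** *Fix all the random choices, and let $F_j$ be the function of active segment $j$. There is a submodular function $g$ with $0\le g\le O(1)$ such that Double Greedy, run on*
$$f=g+\sum_{j\text{ active}}F_j$$
*with any $\omega\in\Omega$, rejects the trigger of an active segment exactly when the predicted bits are $(0,1,1)$. The only elements on which both $g$ and some $F_j$ depend are triggers.*

*Proof.* We form ordered *pairs* of elements, each with a parameter $\theta\in[1/4,3/4]$. A segment of type $1$ or $2$ has two reading pairs, $(x,x')$ and $(y,y')$, and $\theta$ is the cutoff in the bit to be read. An active segment has one pair, consisting of its guards, with $\theta=1/2$.

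For an active segment $j$, let $d_j$ be the number of pairs before its trigger $e_j$. Let $P_j$ consist of $e_j$ and the elements of these pairs. A choice of one element from each pair encodes the bits read so far: the first element of a reading pair stands for $1$, the second for $0$, and guards are ignored.

Let $\mathcal A_j$ consist of the choices that lead to the prediction $(0,1,1)$, each with $e_j$ added. All its members have size $d_j+1$. Define
$$G_j(S)=\min\{|S\cap P_j|,\ d_j+1\}-\tfrac12\,\mathbf 1[S\cap P_j\in\mathcal A_j].$$
The marginal value of an element of $P_j\setminus S$ is as follows.

| size of $S\cap P_j$ | below $d_j$ | $d_j$ | $d_j+1$ | above $d_j+1$ |
|---|---|---|---|---|
| marginal value | $1$ | $1$ or $1/2$ | $1/2$ or $0$ | $0$ |

Hence $G_j$ is non-negative, monotone and submodular.

For a pair $(u,u')$ with parameter $\theta$, let $d\le m$ be the number of sets $P_j$ that contain it. Put $A=12m\theta-d\ge2m$ and $B=12m(1-\theta)\ge3m$. Define
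$$n^2g=\sum_{j\text{ active}}\Big(G_j+\tfrac34(1-e_j)\Big)+\sum_{\text{pairs}}\Big(A\,u(1-u')+B\,u'(1-u)\Big).$$
This function is submodular, and $0\le g\le O(m^2/n^2)$. We follow the algorithm, measuring $a$ and $b$ in units of $n^{-2}$.

*Exactly one element of every pair is accepted.* If $u$ was accepted, then $u'$ has $a\le d-A<0$ and $b\ge A-d>0$, so it is rejected. If $u$ was rejected, then $u'$ has $a\ge B>0$ and $b\le-B<0$, so it is accepted.

*Every reading pair reads the correct bit.* Let $u$ be its first element, and suppose $u\in P_j$. The guards of segment $j$ come after the pair. Thus $|X\cap P_j|<d_j$ and $|(Y-u)\cap P_j|\ge d_j+2$, so $G_j$ contributes $1$ to $a$ and $0$ to $b$. In total $a=d+A=12m\theta$ and $b=12m(1-\theta)$. The threshold is exactly $\theta$.

*Every trigger follows the prediction.* When $e_j$ is reached, $X\cap P_j=(Y-e_j)\cap P_j$ has size $d_j$ and encodes the bits read. The contribution of $g$ to $(a,b)$ is $(-1/4,1/4)$ if the prediction is $(0,1,1)$, and $(1/4,-1/4)$ otherwise. The function $F_j$ adds $n^2s_0h^*<1/4$ to $a$ and nothing to $b$. So the threshold is $0$ in the first case and $1$ in the second. ∎

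It remains to make one set of random choices work for all balanced seeds.

*Proof of Theorem 1.1.* Fix a balanced $\omega\in\Omega$ and a value of the indicator $z$. Since a segment has $O(\log n)$ blocks, only $O(\delta m)$ segments contain a block that is not good.

For each other segment $j$, let $\xi_j$ be the value of $F_j-U/2$ on the intended outcome if $j$ is active, and $0$ otherwise. These variables are independent and bounded by an absolute constant. By Lemma 3.3, each has mean at most $-0.005$. For small $\delta$, Hoeffding's inequality gives
$$\sum_j\xi_j\le-0.004m\tag{2}$$
with probability $1-e^{-\Omega(m)}$.

By Lemma 3.4 and a union bound, the probability that some balanced seed violates (2) for some value of $z$, or has at least $\delta m$ mistakes, is at most
$$2|\Omega|e^{-\Omega(m)}+|\Omega|^2(5/6)^{\delta m}.$$
This is less than $1$ if $c$ is small enough. Fix choices for which neither happens, and take $f$ from Lemma 3.5.

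Let $m'$ be the number of active segments, and run the algorithm with a balanced seed from $\Omega$. Every active segment that is not a mistake has its intended outcome. Mistakes, and segments with a block that is not good, change the total by $O(\delta m)$. Whatever the algorithm decides about $z$, its output therefore has value at most
$$\frac{m'U}2-0.004m+O(\delta m)+O(1)\le\frac{m'U}2-0.003m.$$
As $f\ge0$, this also shows that $m'>0$, unless $\Omega$ has no balanced seed and there is nothing to prove.

By Observation 3.1, the set consisting of $z$ and the elements $x$ of all active segments has value at least $m'U$. Since $m'\le m$ and $U\le C+M+W$, the theorem holds with $\varepsilon=0.003/(C+M+W)$. ∎

Corollary 1.2 is derived in Appendix A.

## 4 Cardinality Constraints

This section proves Theorem 1.3. As in [6], dummy elements of marginal value $0$ are available to the algorithm.

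> **Algorithm 2: Random Greedy$(f,k,\omega)$**
>
> 1. Let $S=\varnothing$.
> 2. For $i=1,\dots,k$:
>    - Take $k$ elements outside $S$ with the largest marginal values $f(u\mid S)$.
>    - List them by index or by decreasing marginal value, and add the $\omega_i$-th to $S$.
> 3. Return $S$.

Put
$$r=\lceil k^{1/3}\rceil,\qquad R=r^2,\qquad H=3R+\Big\lceil\frac{\log|\Omega|}{\log r}\Big\rceil+1.$$
We may assume $H\le k$, since otherwise the theorem is trivial.

The ground set contains a set $O$ of $k$ elements, a set $B$ of $R$ *traps*, and sets $J_1,\dots,J_k$ of *fillers*, all disjoint. In index order, the traps define $R+1$ gaps, including the two ends. Each gap contains $k$ elements of each $J_i$. For large $k$ this uses at most $k^3$ elements.

We first prescribe the lists of the first $H$ iterations, and then construct a function that produces them. For a set $S$, let $\Omega_S$ be the set of seeds that reach $S$ after $|S|$ iterations under the prescribed lists. Call $S$ *reachable* if $\Omega_S\ne\varnothing$.

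Let $S$ be reachable, with $|S|=i-1<H$. Its list $L(S)$ has $k$ elements in index order. The traps outside $S$ occupy the $|B\setminus S|$ positions that are most frequent among the values $\omega_i$, $\omega\in\Omega_S$. All other positions hold fillers from $J_i$. The gaps contain enough fillers to realize any such choice of positions.

**Lemma 4.1.** *Every reachable set of size $H$ contains more than $R-r$ traps.*

*Proof.* We show by induction on $i=|S|$ that a reachable set with $a\le R-r$ traps and $b$ fillers satisfies
$$|\Omega_S|\le|\Omega|\,R^a/r^b.$$
This is clear for $i=0$.

Suppose $S$ contains an element $u\in J_i$. Then $u$ was added last. The list $L(S-u)$ has at least $r$ trap positions, each at least as frequent as the position of $u$. Hence $|\Omega_S|\le|\Omega_{S-u}|/r$.

Otherwise a trap was added last. Then $S$ has at most $R$ possible predecessors, each with $a-1$ traps and $b$ fillers. This completes the induction.

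For $i=H$, the bound is at most $|\Omega|R^R/r^{H-R}<1$, which is impossible for a reachable set. ∎

Let $\chi$ be the indicator of the family of sets $S+u$, where $S$ is reachable, $|S|<H$, and $u$ is a filler in $L(S)$. Define
$$\psi(S)=\chi(S)+|S\cap B|+\sum_{u_j\in S}\frac1{2j}+|S|(2n-|S|),$$
$$f(S)=|S\cap O|\Big(1-\frac{|S\cap B|}R\Big)+2\min\{|S\setminus O|,H\}+\frac{\psi(S)}{8n^2}.$$

**Lemma 4.2.** *The function $f$ is non-negative and submodular. At every reachable set $S$ with $|S|<H$, Algorithm 2 forms the list $L(S)$ under either ordering rule.*

*Proof.* The second differences of $\chi$ are at most $2$, and those of $|S|(2n-|S|)$ equal $-2$. So $\psi$ is submodular. Also $0\le\psi\le4n^2$. The other two terms of $f$ are non-negative and submodular by Section 2.

Let $|S|=i-1$. The set $S$ is disjoint from $O$ and from $J_i$. Every set of size $i$ with $\chi=1$ contains exactly one element of $J_i$, namely the added filler. Therefore $\chi(S+u)=1$ exactly when $u$ is a filler in $L(S)$.

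The first two terms of $f$ give marginal value $2$ to every element outside $S\cup O$, and at most $1$ to elements of $O$. The last term lies in $[0,1/2]$. So the former elements beat both $O$ and the dummies. Among them, the marginal value of $u_j$ is an increasing function of
$$\chi(S+u_j)+\mathbf 1[u_j\in B]+\frac1{2j}=\mathbf 1[u_j\in L(S)]+\frac1{2j}.$$
The top $k$ elements are thus those of $L(S)$, and their marginal values decrease with the index. ∎

*Proof of Theorem 1.3.* By Lemmas 4.1 and 4.2, every seed in $\Omega$ collects more than $R-r$ traps in the first $H$ iterations. Whatever happens later, the output has value at most
$$\frac{kr}R+2H+\frac12=O\Big(k^{2/3}+\frac{\log|\Omega|}{\log k}\Big).$$
The set $O$ is feasible and has value at least $k$. ∎

## 5 Conclusions

The distributions of [3] have polynomial support and are built from the objective. For Random Greedy, a fixed list of seeds needs size $k^{\Omega(k)}$ to guarantee any constant ratio. For Double Greedy, a fixed list of seeds that are balanced on blocks of length $\Theta(\log n)$ needs size $2^{\Omega(n/\log^2n)}$ to approach $1/2$.

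The main question left open is whether unbalanced seeds help Double Greedy. Our amplifier is tuned to nearly uniform coordinates, and we have not excluded that the best run over a small, deliberately unbalanced list has ratio $1/2-o(1)$. It would also be interesting to find the best ratio attainable with polynomially many balanced seeds, and to remove the factor $\log^2 n$.

## A Omitted Proofs

*Proof of Corollary 1.2.* Let $\ell=\lceil D\log n\rceil$ for a large constant $D$, and let $c'=c/(2D)$. Theorem 1.1 then applies to any set of at most $N$ seeds.

For item 1, fix a block and a value $p$. By pairwise independence, the fraction of its coordinates below $p$ has variance at most $1/(4\ell)$. By Chebyshev's inequality, it differs from $p$ by more than $\delta/2$ with probability at most $4/(\delta^2\ell)$. Apply this on a grid of spacing at most $\delta/4$. By monotonicity in $p$, the block is good except with probability $O(1/(\delta^3\ell))$.

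By Markov's inequality, the seed is unbalanced with probability $O(\log n/(\delta^4\ell))$. This is at most $\varepsilon/2$ for large $D$. On the function given by Theorem 1.1, the expected ratio is therefore at most $1/2-\varepsilon+\varepsilon/2$.

For item 2, we use the Dvoretzky–Kiefer–Wolfowitz inequality [13]. It states that the empirical distribution function of $\ell$ independent uniform samples deviates from the uniform one by more than $\delta$ with probability at most $2e^{-2\delta^2\ell}$. For large $D$ this is at most $n^{-2}$.

Let $b=\lfloor n/\ell\rfloor$ and $t=\lceil\delta b/\log n\rceil$. The blocks of a uniform seed are independent, so the seed is unbalanced with probability at most
$$\binom bt n^{-2t}\le n^{-t}\le2^{-\delta b}=2^{-\Omega(n/\log n)}.$$
A union bound shows that all the drawn seeds are balanced with probability $1-o(1)$, and Theorem 1.1 then applies to all of them. ∎
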